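\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\glm}{\texttt{GLM-GT-UCB}}

\title{Confidence Bounds for Contextual Advertising Campaigns:\\ A Counting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-round advertising campaign, a learner must estimate how many new users each influencer can still reach. The algorithm \glm\ of Iacob, Cautis and Maniu does so with a context-weighted Good-Turing estimator, and their main theorem is a confidence interval for its error. We prove this theorem in a few lines, from the fact that there are no more hapaxes than activations and one exponential moment of a Poisson variable. The proof has explicit constants, allows any adaptive policy, and covers all rounds at once. It is short because the remainder term in the theorem is large. We therefore also derive the finer inequality that ends the original proof, for a fixed schedule as in that proof, from a single use of Bernstein's inequality. Examples show how the original statements must be read. In particular, their $\Omega$-term cannot be taken positive.
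\end{abstract}

\section{Introduction}

An advertiser who hires the same influencer repeatedly reaches fewer new users each time. Online versions of \emph{influence maximization} \cite{KKT} account for this through the \emph{remaining potential} of an influencer, the expected number of new activations that one more selection would bring \cite{LCCM}. The Good-Turing estimator \cite{Good} infers this quantity from the \emph{hapaxes}, the nodes that have been activated exactly once.

Iacob, Cautis and Maniu \cite{ICM} let the activation rates depend on a context that changes between rounds. Their algorithm \glm\ weights each hapax by an estimate of the effect of the context. Their main result \cite[Theorem 4.1]{ICM} bounds the error of this estimator by a confidence radius plus a remainder of specified order. Its proof controls three things separately: the bias, the fluctuations of the remaining potential, and the fluctuations of the estimator.

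\medskip
\noindent\textit{Contribution.}
We show that none of these three steps is needed for the theorem. The remaining potential never exceeds the expected spread of one selection, which gives one side of the interval. The estimator is at most a weight times the total number of activations, and a Poisson tail bound for this number gives the other side. This yields the theorem with the same radius, the same order of remainder and the same confidence level (Theorem~\ref{thm:main}).

The appendix of \cite{ICM} also contains a finer upper bound, with an explicit bias term, which is weakened to obtain the stated theorem. So that nothing is lost by the shortcut, we prove this bound as well, together with a lower counterpart (Theorem~\ref{thm:fine}). Both proofs are self-contained.

\section{Main Related Work}

Bubeck, Ernst and Garivier \cite{BEG} used Good-Turing estimates as optimistic indices for sequential discovery. Lagr\'ee et al.\ \cite{LCCM} carried the idea over to influencers without contexts. Their confidence interval combines a bias computation, Bennett's inequality, and a bound of Berend and Kontorovich \cite{BK} that rests on the Kearns--Saul inequality.

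Ben-Hamou, Boucheron and Ohannessian \cite[Proposition 5.4]{BBO} bound the Laplace transform of the Good-Turing error directly, under Poisson sampling. Ayed et al.\ \cite[Theorem 3.1]{ABCF} do so in a Bernoulli product model. Both treat unweighted estimators and non-adaptive sampling. Skorski \cite{Sko} points out that Bernstein-type inequalities suffice for the missing mass. The proof of Theorem~\ref{thm:fine} takes these two ideas from them, and adds a comparison with deterministic weights that removes the estimated parameters.

The exponential supermartingale in the proof of Theorem~\ref{thm:main} is a standard device, going back to Ville \cite{Ville} and Freedman \cite{Fre}; see the survey \cite{HRMS}.

The closest work is the proof in \cite[Appendix B]{ICM}, the only earlier proof of the contextual interval that we know. It follows the plan of \cite{LCCM} and uses the same two concentration inequalities. When taking expectations, it treats the selected influencers and the estimated parameters as constants. In Theorem~\ref{thm:main} both may depend on the feedback. The regret bound for the second algorithm of \cite{ICM} is a separate result, which we do not consider.

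\section{Problem Statement}\label{sec:problem}

\begin{table}[t]
\centering
\caption{Summary of notations, for a fixed influencer $k$.}
\begin{tabular}{ll}
\toprule
$Y_s$, $I_s$ & context and selected influencers in round $s$\\
$S_t$, $n_t$ & rounds before $t$ in which $k$ was selected, and $\max\{1,|S_t|\}$\\
$\lambda_j$, $\Lambda$ & intensity of basic node $j$, and the sum of the intensities\\
$\alpha_s$, $\hat\alpha_s$ & true and estimated external factors\\
$C_s$ & contextual bonus\\
$\lambda_k(t)$ & expected activations, $\alpha_t\Lambda$\\
$R_k(t)$, $G_k(t)$ & remaining potential and its estimator\\
$\ell$ & $\ln(1/\delta)$\\
\bottomrule
\end{tabular}
\end{table}

We use the Poisson model of \cite[Section 4.1 and Appendix B]{ICM}. There are $K$ influencers and $T$ rounds. In round $s$ a context $Y_s\in\mathbb{R}^d$ is revealed and a set $I_s$ of influencers is selected. Each influencer is selected once during the first $K$ rounds. Let $n_i(s)$ be the number of selections of influencer $i$ before round $s$, taken to be $1$ if there were none. The \emph{external factor} of $i$ is
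\[
\alpha_i(s)=e^{\langle\theta_i,Y_s\rangle/n_i(s)},
\qquad \|\theta_i\|\le1,\quad\|Y_s\|\le1 .
\]

Fix an influencer $k$, and write $n_s=n_k(s)$, $\alpha_s=\alpha_k(s)$ and $S_t=\{s<t:k\in I_s\}$. Thus $n_t=|S_t|$ for $t>K$. The basic nodes $j=1,\dots,A_k$ of this influencer have intensities $\lambda_j\in[0,1]$, their intrinsic activation probabilities, with sum $\Lambda>0$. The expected number of activations from selecting $k$ in round $t$ is
\[
\lambda_k(t)=\sum_j p_{k,j}(t)=\alpha_t\Lambda,
\qquad p_{k,j}(t)=\alpha_t\lambda_j .
\]

Let $X_{s,j,i}$ count the activations of node $j$ by influencer $i$ in round $s$. It is zero for $i\notin I_s$. Let $\mathcal F_s$ be the history up to and including the choice of $Y_s$ and $I_s$. Given $\mathcal F_s$, the counts $X_{s,j,i}$ with $i\in I_s$ are independent Poisson variables with means $\lambda_j\alpha_i(s)$.

At round $t$, node $j$ is \emph{unseen} if $\sum_{l<t}\sum_iX_{l,j,i}=0$. It is a \emph{hapax of round $s\in S_t$} if this sum is $1$ and $X_{s,j,k}=1$. The remaining potential is
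\begin{equation}\label{eq:R}
R_k(t)=\alpha_t\sum_j\lambda_j\,\mathbb{I}\{j\text{ is unseen}\}.
\end{equation}

\begin{problem}[Confidence interval for the remaining potential]
Given $0<\delta<1$ and $K<t\le T$, bound $R_k(t)-G_k(t)$ on both sides with probability at least $1-\delta$, where $G_k(t)$ is the estimator of \glm.
\end{problem}

\section{GLM-GT-UCB Confidence Interval}

\subsection{The Weighted Good-Turing Estimator}

For a regularization parameter $\gamma>0$, put
\[
V_s=\gamma\,\mathrm{Id}+\sum_{l\in S_s}Y_lY_l^{\top},\qquad
C_s=\gamma\sqrt{Y_s^{\top}V_s^{-1}Y_s},\qquad
\hat\alpha_s=e^{(\langle\hat\theta_k(s),Y_s\rangle+C_s)/n_s}.
\]
Since $V_s\succeq\gamma\,\mathrm{Id}$, we have $0\le C_s\le\sqrt\gamma$. The vector $\hat\theta_k(s)$ is an estimate of $\theta_k$. As in \cite[Appendix B]{ICM}, we assume $\|\hat\theta_k(s)\|\le1$, and we use no other property of it. If $h_s$ is the number of nodes that, at round $t$, are hapaxes of round $s$, the estimator is
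\begin{equation}\label{eq:G}
G_k(t)=\sum_{s\in S_t}\frac{\hat\alpha_t}{n_t\hat\alpha_s}\,h_s .
\end{equation}

\subsection{Upper-Confidence Bound}

With $\ell=\ln(1/\delta)$, define for $x\ge0$
\begin{equation}\label{eq:beta}
\beta(t,x)=\sqrt{2v_tx\ell}+\sqrt{u_tx\ell}+\frac{b_t\ell}{3},
\end{equation}
where
\begin{gather*}
v_t=\frac{e^{(3+2C_t)/n_t}}{n_t^2}\sum_{s<t}e^{(2-2C_s)/n_s},\qquad
u_t=\frac{e^{2/n_t}}{\sum_{s<t}\sum_{i\in I_s}e^{-1/n_i(s)}},\\
b_t=\frac{e^{(1+C_t)/n_t}}{n_t}\sum_{s<t}e^{(1+C_s)/n_s}.
\end{gather*}
The radius of \cite[Section 4.3]{ICM} is $\beta_k(t)=\beta(t,\hat\lambda_k(t))$. Here $\hat\lambda_k(t)$ is the number of activated nodes per selected influencer, averaged over the rounds in $S_t$. The appendix of \cite{ICM} uses $\beta(t,\lambda_k(t))$ instead. Theorem~\ref{thm:main} holds for both choices. The order of the remainder in \cite[Theorem 4.1]{ICM} is $B(T)$, where
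\[
B(t)=\frac{t\,\lambda_k(t)}{n_t}\,e^{C_t/n_t}.
\]

\subsection{Theoretical Analysis}

Inequality \eqref{eq:main} below is the theorem of \cite{ICM}, with explicit constants. Its proof, in Appendix~\ref{app:main}, bounds the total number of activations and then compares the estimator with that number.

\begin{theorem}\label{thm:main}
For any selection policy, with probability at least $1-\delta$, all rounds $K<t\le T$ satisfy
\begin{equation}\label{eq:strong}
-\frac{b_t\ell}{3}-128\,\Lambda e^{C_t/n_t}\le R_k(t)-G_k(t)\le\lambda_k(t),
\end{equation}
and therefore
\begin{equation}\label{eq:main}
-\beta_k(t)-348\,e^{\sqrt\gamma}B(T)\le R_k(t)-G_k(t)\le\beta_k(t)+e^2B(T).
\end{equation}
Inequality \eqref{eq:main} also holds with $B(t)$ in place of $B(T)$ and without the factor $e^{\sqrt\gamma}$. In particular, its constants are absolute for $t=T$.
\end{theorem}

In \cite{ICM} the two remainders are written $+\,\Omega(B(T))$ and $+\,\mathcal O(B(T))$. The first must be read as a term bounded below by $-cB(T)$, because the statement is false with a positive multiple of $B(T)$. For $t<T$, the factor $e^{\sqrt\gamma}$ is necessary up to an absolute constant. Appendix~\ref{app:ex} proves both facts.

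Since $B(T)\ge\Lambda/e$ and $R_k(t)\le e\Lambda$, the interval \eqref{eq:main} is coarse. The next theorem recovers the finer information in the original proof. Put
\[
\rho^{\pm}=\frac{e^{(\pm2+C_t)/n_t}}{n_t}\sum_{s\in S_t}e^{(\pm2-C_s)/n_s}.
\]

\begin{theorem}\label{thm:fine}
Fix $K<t\le T$ and suppose that the schedule $(Y_s,I_s)_{s\le t}$ is deterministic. The estimates $\hat\theta_k(s)$ may depend on the feedback. Let $r=\E R_k(t)$ and $x\ge\min\{\Lambda,\lambda_k(t)\}$. Then each of the following holds with probability at least $1-\delta$:
\begin{align}
R_k(t)-G_k(t)&\le\beta(t,x)+r(1-\rho^-),\label{eq:up}\\
R_k(t)-G_k(t)&\ge-\beta(t,ex)+r(1-\rho^+).\label{eq:low}
\end{align}
\end{theorem}

Inequality \eqref{eq:up} is the explicit bound at the end of \cite[Appendix B]{ICM}, with two points made precise. There, $\lambda_k$ denotes $r$ in the bias and an upper bound for $\Lambda$ in the radius; we keep the two apart. Also, the sum in $\rho^-$ is written there over all $s<t$, whereas it must be restricted to the rounds in which $k$ was selected (Appendix~\ref{app:ex}). The counterpart \eqref{eq:low} is not displayed in \cite{ICM}. We do not claim Theorem~\ref{thm:fine} for adaptive schedules.

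\section{Conclusion}

The confidence interval of \glm\ follows from a bound on the total number of activations, under any policy and for all rounds together. The Good-Turing structure matters only for the finer, bias-corrected bound. For a fixed schedule, that bound follows from the first two moments of the contribution of each node.

\appendix

\section{GLM-GT-UCB -- Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent\textbf{The number of activations:}
Let $N_t=\sum_{s<t}\sum_jX_{s,j,k}$. If $k\notin I_t$, then $N_{t+1}=N_t$. If $k\in I_t$, then given $\mathcal F_t$ the increment is Poisson with mean $\alpha_t\Lambda\le e\Lambda$. A Poisson variable $P$ with mean $\mu$ has $\E e^{3P}=e^{(e^3-1)\mu}$. Hence
\[
W_t=\exp\bigl(3N_t-e(e^3-1)\Lambda|S_t|\bigr)
\]
is a nonnegative supermartingale with $W_1=1$. Stop it when it first reaches $1/\delta$ and apply Markov's inequality. With probability at least $1-\delta$, it stays below $1/\delta$ up to round $T$, so that
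\begin{equation}\label{eq:N}
N_t\le\frac{\ell}{3}+\frac{e(e^3-1)}{3}\,\Lambda n_t
\qquad\text{for all }K<t\le T.
\end{equation}

\noindent\textbf{The confidence interval:}
Since $\hat\alpha_t\le e^{(1+C_t)/n_t}$ and $\hat\alpha_s\ge1/e$, every weight in \eqref{eq:G} is at most
\[
w=\frac{e^{1+(1+C_t)/n_t}}{n_t}.
\]
The term $s=1$ of $b_t$ is at least $w$, because $n_1=1$. Each hapax is an activation by $k$, so $\sum_sh_s\le N_t$. Thus \eqref{eq:N} gives
\[
0\le G_k(t)\le wN_t\le\frac{b_t\ell}{3}+\frac{e^3(e^3-1)}{3}\,\Lambda e^{C_t/n_t}.
\]
By \eqref{eq:R}, $0\le R_k(t)\le\lambda_k(t)$. As $e^3(e^3-1)/3<128$, subtracting proves \eqref{eq:strong}.

For every round $\tau$ we have $n_\tau\le\tau$ and $\Lambda\le e\lambda_k(\tau)$, so
\[
\Lambda\le\Lambda e^{C_\tau/n_\tau}\le eB(\tau).
\]
Also $b_t\ell/3\le\beta_k(t)$, $\lambda_k(t)\le e\Lambda$ and $128e<348$. Taking $\tau=T$ and using $C_t/n_t\le\sqrt\gamma$ gives \eqref{eq:main}. Taking $\tau=t$ gives the last assertion. \qed

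\medskip
The same proof applies if the $X_{s,j,k}$ are conditionally independent binary variables with means at most $\lambda_j\alpha_s$, since $1+(e^3-1)p\le e^{(e^3-1)p}$.

\subsection{Proof of Theorem~\ref{thm:fine}}

\noindent\textbf{Preliminaries:}
We use Bernstein's inequality in the following form \cite[Chapter 2]{BLM}. Let $b,\nu>0$, and let $Z_j\le b$ be finitely many independent variables with $\sum_j\E Z_j^2\le\nu$. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:bern}
\sum_j(Z_j-\E Z_j)\le\sqrt{2\nu\ell}+\frac{b\ell}{3}.
\end{equation}
We recall the proof. For $0<\eta<3/b$ and $z\le\eta b$, we have $e^z\le1+z+z^2/(2(1-\eta b/3))$. This follows from $e^z\le1+z+z^2/2$ if $z\le0$, and from $m!\ge2\cdot3^{m-2}$ for $m\ge2$ if $z>0$. Together with $\ln y\le y-1$, it gives
\[
\ln\E e^{\eta\sum_j(Z_j-\E Z_j)}\le\frac{\eta^2\nu}{2(1-\eta b/3)}.
\]
Markov's inequality with $1/\eta=b/3+\sqrt{\nu/(2\ell)}$ yields \eqref{eq:bern}.

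\medskip
\noindent\textbf{The contribution of one node:}
Whatever the estimates $\hat\theta_k$ are, the weight of $h_s$ in \eqref{eq:G} lies between the deterministic numbers
\[
w_s^{\pm}=\frac1{n_t}\exp\Bigl(\frac{\pm1+C_t}{n_t}+\frac{\pm1-C_s}{n_s}\Bigr).
\]
Put $M=\sum_{s<t}\sum_{i\in I_s}\alpha_i(s)$ and $q_j=e^{-\lambda_jM}$, and define
\[
Z_j^{\pm}=
\begin{cases}
\alpha_t\lambda_j&\text{if $j$ is unseen (probability $q_j$)},\\
-w_s^{\pm}&\text{if $j$ is a hapax of round $s\in S_t$ (probability $\alpha_s\lambda_jq_j$)},\\
0&\text{otherwise}.
\end{cases}
\]
Then
\begin{equation}\label{eq:sandwich}
\sum_jZ_j^+\le R_k(t)-G_k(t)\le\sum_jZ_j^-.
\end{equation}
The schedule is deterministic, so for each sign these variables are independent over $j$. They satisfy $|Z_j^\pm|\le b_t$. Indeed, $w_s^\pm$ is at most the $s$-th term of $b_t$. Moreover $\alpha_t\lambda_j\le e^{1/n_t}\le b_t$, because the sum in $b_t$ has at least $n_t$ terms, each at least $1$.

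\medskip
\noindent\textbf{The confidence interval:}
Since $r=\alpha_t\sum_j\lambda_jq_j$,
\[
\sum_j\E Z_j^{\pm}=r\Bigl(1-\sum_{s\in S_t}w_s^{\pm}\frac{\alpha_s}{\alpha_t}\Bigr).
\]
We have $|\ln(\alpha_s/\alpha_t)|\le1/n_s+1/n_t$. So this mean is at most $r(1-\rho^-)$ for the minus sign, and at least $r(1-\rho^+)$ for the plus sign.

From $\lambda_jq_j\le1/(eM)$ and $q_j\le1$,
\[
\sum_j\E(Z_j^{\pm})^2\le\frac{\alpha_t^2\Lambda}{eM}+\Lambda\sum_{s\in S_t}(w_s^{\pm})^2\alpha_s .
\]
The choice of $x$ gives $\alpha_t^2\Lambda\le e^{2/n_t}x$ and $\Lambda\le e^{1/n_t}x$. As $M$ is at least the denominator of $u_t$, the first term is at most $u_tx/2$. For the second, note that
\[
(w_s^-)^2\alpha_s\le(w_s^+)^2,\qquad
(w_s^+)^2\alpha_s\le e\,(w_s^+)^2,\qquad
e^{1/n_t}\sum_{s\in S_t}(w_s^+)^2\le v_t .
\]
We may therefore apply \eqref{eq:bern} to the $Z_j^-$ with $\nu=(v_t+u_t/2)x$, and to the $-Z_j^+$ with $\nu=(v_t+u_t/2)ex$. By \eqref{eq:sandwich} and the subadditivity of the square root, this gives \eqref{eq:up} and \eqref{eq:low}. \qed

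\section{On the Form of the Statements}\label{app:ex}

In these examples one influencer is selected per round. All influencers share $A$ nodes of intensity $1/2$, all $\theta_i$ and their estimates are zero, and $\delta$ is fixed. Then $\lambda_k(t)=\Lambda=A/2$ and $\hat\lambda_k(t)\le A$.

\medskip
\noindent\textit{The sign of the lower remainder.}
Take $K=1$, zero contexts and $t=T=A\to\infty$. Then $u_T,v_T=O(1/T)$ and $b_T=O(1)$, so $\beta_k(T)=O(1)$, while $B(T)\ge T/2$. The probability that some node is unseen is at most $Te^{-(T-1)/2}$. Hence $R_k(T)-G_k(T)\le0$ with probability tending to $1$. The bound $R_k(T)-G_k(T)\ge-\beta_k(T)+cB(T)$ therefore fails for every constant $c>0$.

\medskip
\noindent\textit{The dependence on $\gamma$.}
Take $K=d=1$, $(Y_1,Y_2,Y_3)=(0,1,0)$, $t=2$, $T=3$ and $A\to\infty$. Then $G_k(2)=e^{\sqrt\gamma}h_1$, $B(3)=3\Lambda/2$ and $\beta_k(2)=O(\sqrt A)$. By the law of large numbers, $h_1/\Lambda$ and $R_k(2)/\Lambda$ both tend to $e^{-1/2}$ in probability. So
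\[
\frac{G_k(2)-R_k(2)-\beta_k(2)}{B(3)}\longrightarrow\frac{2}{3\sqrt e}\bigl(e^{\sqrt\gamma}-1\bigr),
\]
and the constant on the left of \eqref{eq:main} must grow like $e^{\sqrt\gamma}$.

\medskip
\noindent\textit{The range of the sum in $\rho^-$.}
Take $K=2$, zero contexts, $t=200$, $x=\Lambda$ and $A\to\infty$, and select $k$ only in the first round. Then $\E G_k(t)=r=\Lambda e^{-199/2}$, so $(R_k(t)-G_k(t))/r\to0$ in probability. Also $\beta(t,x)/r\to0$. Summing over all $s<t$ would give $\rho^-=199e^{-4}>3$, and \eqref{eq:up} would fail with probability tending to $1$.

\end{document}
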